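# On the Cost of Learning to Coordinate: A Sharp Threshold for Random Bits, an Exact Exchange Rate, and the Limits of Blindness

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain, Montagna, Simi and Sorbi proved that a few random bits increase the power of algorithmic coordinators. We determine when further random bits stop helping. A budget of $s(n)$ bits for the first $n$ rounds suffices for all coordination with probability one if and only if $\sum_n 4^{n-s(n)}$ converges. The threshold thus lies near $n+\frac12\log_2 n$. If the series diverges and $r(n)-s(n)\to\infty$, then budget $r$ achieves probability one on a class on which budget $s$ guarantees no positive probability.

For budgets growing by at most one bit per round, we find the exact trade-off between random bits and probability of success. Arbitrarily sparse coin tosses achieve with probability one what no finite team of deterministic coordinators can achieve.

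We also answer both questions left open by the above authors. Their uniform separations can be witnessed by blind, memory limited coordinators, whereas their separation with probability one cannot be witnessed by a blind coordinator.

## 1 Introduction

Montagna and Osherson [15] introduced an interactive form of Gold's learning in the limit [8]. Two *players* each announce a bit in every round, knowing the earlier moves of the other. They *coordinate* if their moves agree from some round on. A player is judged by the class of partners with which it coordinates.

Case, Jain, Montagna, Simi and Sorbi [6] showed that randomness helps in this model. For each $m$ they construct a class which no team of $m$ deterministic machines can handle, but on which $k$ random bits give probability of success $1-m2^{-k}$ [6, Theorems 3, 4, 6 and 7]. This contrasts with the identification of functions, where Pitt [16] characterized probabilistic learners by teams. With infinitely many tosses they reach probability one on a class which defeats each single total deterministic machine [6, Fact 5]. We know of no later strengthening of these results.

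These theorems compare some randomness with none. The present paper compares one amount of randomness with another. A player has *budget* $s$ if it uses at most $s(n)$ fair coins during the first $n$ rounds. It may remember their outcomes. Since a player emits only one bit per round, one might expect the budget $s(n)=n$ to be as good as any. It is not. Our main result (Theorem 8) says that budget $s$ has the full power of coordination with probability one exactly when

$$\sum_{n} 4^{\,n-s(n)}<\infty . \tag{1}$$

For example, a budget $s(n)=n+\frac12\log_2 n+a\log_2\log_2 n+O(1)$ suffices if and only if $a>\frac12$. The same condition governs smaller probabilities of success, up to an arbitrarily small loss in probability and a constant number of extra bits.

Section 3 proves that (1) is sufficient (Theorem 5). Section 4 proves a strong converse (Theorem 7). If (1) fails and $r(n)-s(n)\to\infty$, then budget $r$ gives probability one on a class of total computable players on which budget $s$ guarantees no positive probability, even to a finite team. The case $s=0$ gives a single class which defeats deterministic teams of all finite sizes, and on which arbitrarily sparse tosses succeed almost surely (Corollary 9). For budgets growing by at most one bit per round, Theorem 10 decides every inclusion between the resulting criteria. Roughly, each bit withheld doubles the probability of failure.

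Section 5 concerns *blind* players, which ignore the moves of their partners. In [6], treating all probabilities $p<1$ with one class requires giving up blindness and some memory limitation, and it is asked whether this is necessary. It is not (Theorem 11). It is also asked there whether the coordinator of Fact 5 must fail to be blind. It must (Theorem 12).

The closest analogue of (1) that we know is the optimal redundancy in the Kučera–Gács theorem. There, oracle use $n+g(n)$ is governed by the convergence of $\sum_n 2^{-g(n)}$, as shown by Barmpalias, Lewis-Pye and Teutsch [2,3]. Levin's proof of the upper bound, presented in [4], rounds probabilities to dyadic values, and so do we. Simply adding the rounding errors would require $\sum_n 2^{n-s(n)}<\infty$, which is twice the optimal logarithmic overhead in our problem. That squares of errors should matter is the idea behind Kakutani's dichotomy [12] and its extension to dependent sequences [11], and we borrow the square-root martingale method from that theory. From [6] we take the idea of a partner which makes trouble as long as it appears to be facing a particular machine. Limited randomness has also been studied for equilibria of repeated games [5,10] and, with expected cost, for exact sampling [7,9,13]. Leshno and Sudan [14] use randomness to break symmetry in a different model of coordination.

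## 2 Mathematical preliminaries

For a finite or infinite binary sequence $x$, we write $x\upharpoonright n$ for $x(0)\cdots x(n-1)$. The empty string is $\emptyset$, and juxtaposition denotes concatenation. Rounds are numbered from $0$.

A *deterministic player* is a partial function $F:\{0,1\}^*\to\{0,1\}$. In round $n$, each of two players applies its function to the $n$ earlier moves of the other. They *coordinate* if all moves are defined and the two moves differ in only finitely many rounds. A computable player may be partial unless we call it total. A *class* is always a class of computable deterministic players. A class is in $\mathbf{Team}^1_m\mathbf{Coord}$ if there are $m$ computable deterministic players such that each member of the class coordinates with one of them.

We identify $x\in\{0,1\}^{\mathbb N}$ with the *blind* player $\sigma\mapsto x(|\sigma|)$. Let $A_F$ be the set of those $x$ which coordinate with $F$. Any player coordinates with $F$ exactly when its moves against $F$ form an infinite sequence in $A_F$.

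A *probabilistic player* is an oracle machine $M$ whose oracle $\omega$ is a sequence of independent fair bits. For each $\omega$, the function $M^\omega$ is a deterministic player. We call $M$ *total* if every $M^\omega$ is total, and *blind* if $M^\omega(\sigma)$ depends only on $\omega$ and $|\sigma|$. For $|\tau|\le|\sigma|+1$ put

$$P_M(\sigma,\tau)=\Pr\,[\,M^\omega(\sigma\upharpoonright i)=\tau(i)\text{ for all }i<|\tau|\,].$$

These numbers are uniformly *lower semicomputable*: they are limits of uniformly computable nondecreasing sequences of nonnegative rationals.

The probabilistic players of [6] are the following special case, which we call *forgetful*. In each round the machine receives the *position* $(\sigma,\tau)$, consisting of the earlier moves $\sigma$ of its partner and $\tau$ of itself. Using any number of fresh coins, it outputs $b\in\{0,1\}$ with a probability $\pi_b(\sigma,\tau)$, and otherwise diverges. The $\pi_b$ are uniformly lower semicomputable. As in [6], a class is in $\mathbf{Prob}_p\mathbf{Coord}$ if some forgetful player coordinates with each of its members with probability at least $p$. Letting players remember their tosses is suggested in [6, footnote 3].

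**Definition 1** A *budget* is a computable nondecreasing function $s:\mathbb N\to\mathbb N$ with $s(0)=0$. A probabilistic player $M$ is *$s$-bounded* if the computation of $M^\omega(\sigma)$ reads only the first $s(|\sigma|+1)$ bits of $\omega$. A class is in $\mathbf{Prob}_p[s]$ if some $s$-bounded player coordinates with each of its members with probability at least $p$.

For $c\in\mathbb N$, the budget $s+c$ has value $s(n)+c$ at each $n\ge1$. A budget $s$ is *slow* if $s(n+1)\le s(n)+1$ for all $n$.

A *measure* is a Borel probability measure on $\{0,1\}^{\mathbb N}$, and $\mu(\tau)$ is the measure of the set of extensions of $\tau$. A function $\alpha:\{0,1\}^*\to[0,1]$ *generates* the measure with $\mu(\tau1)=\alpha(\tau)\mu(\tau)$. We write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, where $B$ ranges over Borel sets. This quantity also bounds $|\int f\,d\mu-\int f\,d\nu|$ for Borel $f$ with values in $[0,1]$. Following [3], $\mu$ is *$s$-granular* if $2^{s(|\tau|)}\mu(\tau)$ is an integer for every $\tau$.

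Without a budget, remembering tosses makes no difference at probability one.

**Fact 2** *If a probabilistic player $M$ coordinates with each member of $\mathcal C$ with probability one, then $\mathcal C\in\mathbf{Prob}_1\mathbf{Coord}$.*

**Proof.** Suppose $M$ reaches $(\sigma,\tau)$ with positive probability against a member of $\mathcal C$. Since $M$ almost surely never diverges against that member,

$$P_M(\sigma,\tau0)+P_M(\sigma,\tau1)+\sum_{i<|\tau|}P_M\big(\sigma,(\tau\upharpoonright i)(1-\tau(i))\big)=1 .$$

Finitely many lower semicomputable numbers with sum $1$ can be computed to any precision. Hence a single forgetful player can, at all such positions, play $b$ with probability $P_M(\sigma,\tau b)/P_M(\sigma,\tau)$. Against members of $\mathcal C$ its moves have the same distribution as those of $M$. ∎

The next lemma is a version, for prediction, of the known fact that the computable functions cannot all be identified with a fixed positive probability (see [16]). We include a direct proof.

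**Lemma 3** *For every probabilistic player $Q$ and every $\varepsilon>0$, there is a computable $z\in\{0,1\}^{\mathbb N}$ with which $Q$ coordinates with probability less than $\varepsilon$.*

**Proof.** Fix a rational $\delta$ with $0<\delta<\varepsilon/2$, and $\ell\ge1$ with $2^{-\ell}\le\delta$. Let $D_\sigma$ be the event that $Q^\omega$ is defined on all prefixes of $\sigma$. Choose a rational $a$ and a string $\sigma_0$ with $a<\inf_\sigma\Pr(D_\sigma)$ and $\Pr(D_{\sigma_0})<a+\delta$.

Suppose $\sigma_j$ is defined. For $\rho\in\{0,1\}^\ell$, let $E(\rho)$ be the event that $D_{\sigma_j\rho}$ holds and $Q^\omega(\sigma_j(\rho\upharpoonright i))\ne\rho(i)$ for some $i<\ell$. The events $D_{\sigma_j\rho}\setminus E(\rho)$ are pairwise disjoint, so one of them has probability at most $\delta$. Thus some $\rho$ satisfies $\Pr(E(\rho))>a-\delta$. These probabilities are lower semicomputable, so such a $\rho$ can be found effectively. Put $\sigma_{j+1}=\sigma_j\rho$ and $E_j=E(\rho)$.

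Let $z$ be the union of the $\sigma_j$. With probability at least $a-\delta$, infinitely many $E_j$ occur. That event and the event of coordination with $z$ are disjoint subsets of $D_{\sigma_0}$. So coordination has probability at most $2\delta$. ∎

## 3 Budgets which suffice for all coordinators

The probabilities with which an $s$-bounded player produces strings of length $n$ are multiples of $2^{-s(n)}$. To imitate another player it must therefore round. We first show that the total effect of rounding is controlled by a sum of squares. No lower bound on the conditional probabilities is assumed.

**Lemma 4** *Let $\alpha$ and $\beta$ generate $\mu$ and $\nu$, respectively. Suppose that*

$$2^n\nu(\tau)\,|\alpha(\tau)-\beta(\tau)|\le\gamma_n\qquad\text{whenever }|\tau|=n,$$

*and let $\Gamma=\sum_n\gamma_n^2$. Then $\|\mu-\nu\|\le33\,\Gamma^{1/4}$.*

**Proof.** If $\Gamma=0$ then $\mu=\nu$, and if $\Gamma\ge1$ the bound is trivial. Otherwise let $K=\Gamma^{-1/4}>1$. Call $\tau$ *light* if $2^{|\tau|}\nu(\tau)<1/K$. Call a string which is not light *balanced* if $\frac14\le\beta(\tau)\le\frac34$, and *skew* otherwise. Let $\lambda$ be generated by the function which equals $\beta$ on balanced strings and $\alpha$ on all others.

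We first compare $\mu$ with $\lambda$. At a balanced $\tau$ of length $n$, the relative entropy of the next bit under $\mu$ with respect to $\lambda$, in natural logarithms, is at most

$$\frac{(\alpha(\tau)-\beta(\tau))^2}{\beta(\tau)(1-\beta(\tau))}\le\frac{16}{3}K^2\gamma_n^2 .$$

At other strings it is zero. The chain rule and Pinsker's inequality, applied to each finite number of coordinates, give $\|\mu-\lambda\|\le2K\sqrt\Gamma$.

To compare $\nu$ with $\lambda$, put $g(\tau)=\sqrt{2^{-|\tau|}\nu(\tau)}$. Then

$$g(\tau0)+g(\tau1)=\frac{\sqrt{\beta(\tau)}+\sqrt{1-\beta(\tau)}}{\sqrt2}\;g(\tau).$$

The fraction is always at most $1$. For skew $\tau$ it is at most $(1+\sqrt3)/(2\sqrt2)<29/30$. The nonnegative differences $g(\tau)-g(\tau0)-g(\tau1)$ have sum at most $g(\emptyset)=1$, so $\sum_{\tau\text{ skew}}g(\tau)\le30$. A skew string is not light, so it satisfies $2^{-|\tau|}\le\sqrt K\,g(\tau)$. Therefore

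$$\sum_{\tau\text{ skew}}\nu(\tau)|\alpha(\tau)-\beta(\tau)|\le\sqrt\Gamma\sum_{\tau\text{ skew}}2^{-|\tau|}\le30\sqrt{K\Gamma}.$$

Sample from $\nu$ and $\lambda$ bit by bit, using for both the same uniform variable at each step. The samples can first part only immediately after a skew or a light string. The last display bounds the probability of the former event. In the latter event the $\nu$-sample has a light prefix. This has probability at most $1/K$, by Kraft's inequality for the minimal light strings. Altogether,

$$\|\mu-\nu\|\le 1/K+32K\sqrt\Gamma=33\,\Gamma^{1/4}.$$

∎

**Theorem 5** *Suppose the budget $s$ satisfies $\sum_n4^{n-s(n)}<\infty$. Then:*

*(a) $\mathbf{Prob}_1\mathbf{Coord}\subseteq\mathbf{Prob}_1[s]$; and*

*(b) for $0<q<p\le1$ there is a $c$, depending only on $s$ and $p-q$, such that $\mathbf{Prob}_p\mathbf{Coord}\subseteq\mathbf{Prob}_q[s+c]$.*

**Interpretation.** The given coordinator may toss any number of coins per round, and it may diverge. Its replacement keeps to the budget on every run. In (a) no probability is lost, although rounding errors may be made in every round.

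**Proof.** Let $PM$ be a forgetful player with probabilities $\pi_b$. Put $\gamma_n=2^{n-s(n+1)}$ and $\Gamma=\sum_n\gamma_n^2<\infty$.

*Construction.* For each position $(\sigma,\tau)$ with $|\sigma|=|\tau|=n$, we enumerate a set $V(\sigma,\tau)\subseteq\{0,1\}^{s(n+1)}$ and attach labels $0$ or $1$ to some of its members. Let $V(\emptyset,\emptyset)=\{0,1\}^{s(1)}$. For bits $e,b$, the set $V(\sigma e,\tau b)$ consists of all extensions to length $s(n+2)$ of the strings labelled $b$ at $(\sigma,\tau)$.

Labels are assigned in the manner of quota methods of apportionment [1]. Fix a position and omit it from the notation. At stage $t$, let $V_t$ be the part of $V$ enumerated so far, let $\pi_{b,t}$ be the current approximation to $\pi_b$, and let $T_{b,t}=|V_t|\pi_{b,t}$. While fewer than $T_{0,t}+T_{1,t}$ strings are labelled, choose a label $b$ which has been used fewer than $T_{b,t}$ times, and give it to an unlabelled member of $V_t$. Such a member exists because $\pi_0+\pi_1\le1$.

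Let $a_b$ be the final number of labels $b$, and let $T_b=|V|\pi_b$. The rule ensures that

$$a_b\le\lceil T_b\rceil\quad\text{and}\quad a_0+a_1\ge T_0+T_1,\qquad\text{whence}\quad|a_b-T_b|\le1. \tag{2}$$

At a position of length $n$, the player $M^\omega$ waits until $\omega\upharpoonright s(n+1)$ receives a label there, and plays that label. Then $M$ is $s$-bounded, and $V(\sigma,\tau)$ is exactly the set of coin strings on which its first $n$ moves against $\sigma$ are $\tau$.

*Comparison with $PM$.* Fix a partner $F$. Replace its undefined values by $0$, but keep the original set $A_F$. A player coordinates with the original $F$ exactly when its moves against the completed one form an infinite sequence in $A_F$. Each $\tau$ now determines the position $(\sigma,\tau)$ with $\sigma(i)=F(\tau\upharpoonright i)$. Using the numbers belonging to that position, define

$$u(\tau)=\pi_0+\pi_1,\qquad\alpha(\tau)=\frac{\pi_1}{\pi_0+\pi_1},\qquad v(\tau)=\frac{a_0+a_1}{|V|},\qquad\beta(\tau)=\frac{a_1}{a_0+a_1}.$$

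When a denominator vanishes, put $\alpha(\tau)=0$, $v(\tau)=1$ or $\beta(\tau)=\alpha(\tau)$, respectively. By (2), $v\ge u$. Let $\alpha$ generate $\mu$ and let $\beta$ generate $\nu$. Put $W(\tau)=\prod_{i\le|\tau|}u(\tau\upharpoonright i)$ and $W(x)=\lim_nW(x\upharpoonright n)$.

The moves of $PM$ are distributed as if it drew $x$ from $\mu$ and played $x$, except that on reaching round $n$ it diverged with probability $1-u(x\upharpoonright n)$. The same description applies to $M$, with $\nu$ and $v$. Hence

$$\Pr[PM\text{ coordinates with }F]=\int_{A_F}W\,d\mu,\qquad\Pr[M\text{ coordinates with }F]\ge\int_{A_F}W\,d\nu. \tag{3}$$

For $|\tau|=n$, the probability that $M$ plays $\tau$ and then makes a further move is

$$(a_0+a_1)\,2^{-s(n+1)}=\nu(\tau)\prod_{i\le n}v(\tau\upharpoonright i)\ \ge\ \nu(\tau)W(\tau). \tag{4}$$

Since $(1-\alpha)T_1=\alpha T_0$, we have

$$(a_0+a_1)(\beta-\alpha)=(1-\alpha)(a_1-T_1)-\alpha(a_0-T_0).$$

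By (2) this has absolute value at most $1$. Together with (4) it gives

$$2^n\nu(\tau)\,W(\tau)\,|\alpha(\tau)-\beta(\tau)|\le\gamma_n. \tag{5}$$

(a) Suppose $PM$ coordinates with $F$ almost surely. By (3), $\mu(A_F)=1$, and $W(\tau)=1$ whenever $\mu(\tau)>0$.

We show by induction that $\nu(\tau)>0$ implies $\mu(\tau)>0$. If $\nu(\tau b)>0$, then $\mu(\tau)>0$ by the induction hypothesis, so $W(\tau)=1$. By (4), $a_0+a_1>0$, and hence $a_b>0$. By (2), $\pi_b>0$, and so $\mu(\tau b)>0$. It follows that $W=1$ holds $\nu$-almost surely, and that (5) holds without the factor $W(\tau)$.

Let $\mu_k$ be generated by $\beta$ on strings shorter than $k$ and by $\alpha$ on the others. It is a mixture of the measures $\mu(\,\cdot\mid\tau)$ with $|\tau|=k$ and $\mu(\tau)>0$. Thus $\mu_k(A_F)=1$. Lemma 4, applied to $\mu_k$ and $\nu$, gives

$$\nu(A_F)\ge1-33\Big(\sum_{n\ge k}\gamma_n^2\Big)^{1/4}.$$

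Letting $k\to\infty$ and using (3), we see that $M$ coordinates with $F$ almost surely.

(b) Suppose $PM$ coordinates with $F$ with probability at least $p$, and let $\eta=(p-q)/2$. Let $\mu'$ be generated by $\alpha$ on strings with $W(\tau)\ge\eta$ and by $\beta$ on the others. By (5) and Lemma 4, $\|\mu'-\nu\|\le33\,\Gamma^{1/4}\eta^{-1/2}$. Since $W$ is nonincreasing along each sequence, $\mu$ and $\mu'$ agree on Borel subsets of $D=\{x:W(x)\ge\eta\}$. Hence

$$\int_{A_F}W\,d\nu\ \ge\ \int_{A_F\cap D}W\,d\mu-33\,\Gamma^{1/4}\eta^{-1/2}\ \ge\ p-\eta-33\,\Gamma^{1/4}\eta^{-1/2}.$$

Carrying out the construction with $s+c$ in place of $s$ divides $\Gamma$ by $4^c$. For large $c$ the last bound is therefore at least $q$. ∎

We do not know whether (b) extends to partial players which remember their tosses.

## 4 Larger vs. smaller budgets

N.B. The classes constructed in this section contain only *total* computable players. The coordinators which they defeat may be partial and may remember their tosses.

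We begin with a measure whose bits are slightly biased. The biases are too small for a coarser measure to copy, but large enough that their absence is eventually noticed. Define the *overlap* of two measures at length $L$ by

$$\operatorname{ov}_L(\mu,\nu)=\sum_{|\tau|=L}\min(\mu(\tau),\nu(\tau)).$$

It is nonincreasing in $L$.

**Lemma 6** *Let $r,s:\mathbb N\to\mathbb N$ be nondecreasing, with $r(n)-s(n)\to\infty$ and $\sum_n4^{n-s(n)}=\infty$. There is an $r$-granular measure $\mu$ with the following property: for each $\eta>0$ there is an $L$ such that $\operatorname{ov}_L(\mu,\nu)\le\eta$ for all $s$-granular measures $\nu$.*

**Proof.** We define $\mu$ by recursion. Write $\Delta(\tau)=\mu(\tau1)-\mu(\tau0)$ and $b(\tau)=\Delta(\tau)/\mu(\tau)$, with $b(\tau)=0$ if $\mu(\tau)=0$. For $|\tau|=n$ put

$$B(\tau)=\sum_{i<n}b(\tau\upharpoonright i)^2,\qquad\theta(\tau)=\frac{2^{-s(n+1)}}{1+B(\tau)}.$$

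Let $\mu(\tau0)$ be the largest multiple of $2^{-r(n+1)}$ not exceeding $\frac12\max(0,\mu(\tau)-\theta(\tau))$, and let $\mu(\tau1)=\mu(\tau)-\mu(\tau0)$. Then $\mu$ is $r$-granular, and

$$\min(\mu(\tau),\theta(\tau))\le\Delta(\tau)\le\theta(\tau)+2^{1-r(n+1)}. \tag{6}$$

Let $x$ be distributed according to $\mu$, and write $b_n=b(x\upharpoonright n)$ and $B_n=B(x\upharpoonright n)$. We twice use the fact that a nonnegative supermartingale is almost surely bounded.

*Claim A.* Almost surely $B_n\to\infty$.

Let $X_n=2^n\mu(x\upharpoonright n)$. Then $\mathbb E[X_{n+1}\mid x\upharpoonright n]=(1+b_n^2)X_n$, so $X_ne^{-B_n}$ is a nonnegative supermartingale. Consider an $x$ along which it is bounded. If $B_n$ were bounded, $X_n$ would be bounded too. But (6) gives

$$b_n\ge\min\Big(1,\ \frac{2^{n-s(n+1)}}{(1+B_n)X_n}\Big),$$

and the hypothesis on $s$ would then force $\sum_nb_n^2=\infty$. This contradiction proves the claim.

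By Claim A, the upper bound in (6), and $r-s\to\infty$, almost surely

$$2^{s(n+1)}\Delta(x\upharpoonright n)\to0. \tag{7}$$

*Claim B.* If $\nu$ is $s$-granular, then $\operatorname{ov}_n(\mu,\nu)\to0$.

With $\tau=x\upharpoonright n$, let $R_n=\nu(\tau)/\mu(\tau)$ and $a_n=(\nu(\tau1)-\nu(\tau0))/\nu(\tau)$, where $a_n=0$ if $\nu(\tau)=0$. For $a,b\in[-1,1]$,

$$\Big(\tfrac12\sqrt{(1+a)(1+b)}+\tfrac12\sqrt{(1-a)(1-b)}\Big)^2=\frac{1+ab+\sqrt{(1-a^2)(1-b^2)}}{2}\le1-\frac{(a-b)^2}{4}.$$

Consequently $\mathbb E[\sqrt{R_{n+1}}\mid x\upharpoonright n]\le\sqrt{R_n}\,e^{-(a_n-b_n)^2/8}$, and

$$\sqrt{R_n}\;\exp\Big(\frac18\sum_{i<n}(a_i-b_i)^2\Big) \tag{8}$$

is a nonnegative supermartingale. Almost surely it is bounded, and then so is $R_n$.

By granularity, either $a_n=0$ or $|a_n|\ge2^{-s(n+1)}/(R_n\,\mu(x\upharpoonright n))$. By (7), for large $n$ the second alternative implies $|a_n|\ge2b_n$. Under either alternative, $|a_n-b_n|\ge b_n$. By Claim A the sum in (8) therefore diverges, so $R_n\to0$ almost surely. The claim follows because $\operatorname{ov}_n(\mu,\nu)=\mathbb E\min(1,R_n)$.

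Finally, suppose that for some $\eta$ no $L$ works. Consider, for each $L$, the restrictions to strings of length at most $L$ of those $s$-granular $\nu$ with $\operatorname{ov}_L(\mu,\nu)>\eta$. These restrictions form an infinite, finitely branching tree. König's lemma yields an $s$-granular measure contradicting Claim B. ∎

We now turn this statistical difference into a failure to coordinate. In [6] the partner checks whether it is facing a given deterministic machine. Here it checks, again and again, whether the moves it has seen are too probable for a given probabilistic machine.

**Theorem 7** *Let $r$ and $s$ be budgets satisfying one of the following conditions:*

*(i) $r(n)-s(n)\to\infty$ and $\sum_n4^{n-s(n)}=\infty$;*

*(ii) $r$ is slow and $\sup_n(r(n)-s(n))=\infty$.*

*Then there is a class $\mathcal C$ of total computable players such that:*

*(a) a total $r$-bounded player $PM$ coordinates with each member of $\mathcal C$ with probability one; and*

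*(b) for every $c$, every $\varepsilon>0$ and every finite list of $(s+c)$-bounded players, there is an $F\in\mathcal C$ with which each player on the list coordinates with probability less than $\varepsilon$.*

**Interpretation.** Below the threshold, the margin $r-s$ may grow as slowly as we please. It still raises the probability that can be guaranteed from zero to one.

**Proof.** *The tests.* For $n\ge1$ put $r_n(i)=r(n+i)-r(n)$ and $s_n(i)=s(n+i)+n$. There are an $L_n\ge1$ and an $r_n$-granular measure $\mu_n$ such that

$$\operatorname{ov}_{L_n}(\mu_n,\nu)\le4^{-n}\qquad\text{for all }s_n\text{-granular }\nu. \tag{9}$$

Under (i), apply Lemma 6 to $r_n$ and $s_n$. Under (ii), let $\mu_n$ put independent fair bits at the places $i$ with $r_n(i+1)>r_n(i)$, and $1$ at all other places. An $s_n$-granular $\nu$ is positive on at most $2^{s_n(L)}$ strings of length $L$. So $\operatorname{ov}_L(\mu_n,\nu)\le2^{s_n(L)-r_n(L)}$, which is at most $4^{-n}$ for a suitable $L$.

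Up to a given length, granular measures have only finitely many tables of values, and these can be listed. Hence $L_n$ and the table of $\mu_n$ up to length $L_n$ can be found effectively from $n$.

*The player $PM$.* The moves of the partner divide the rounds into *quiet rounds* and *tests*, as follows. Round $0$ is quiet. Suppose round $n-1$ is quiet. If the partner plays $1$ in it, then round $n$ is quiet. If the partner plays $0$, then rounds $n,\dots,n+L_n-1$ form a test, and round $n+L_n$ is quiet.

In quiet rounds $PM$ plays $1$. In a test beginning in round $n$ it plays $L_n$ bits distributed according to $\mu_n$, using the interval method [9]. That is, assign to the strings $\rho$ of length $i$, in lexicographic order, consecutive half-open subintervals of $[0,1)$ of lengths $\mu_n(\rho)$. Their endpoints are multiples of $2^{-r_n(i)}$. So the dyadic interval named by the bits $\omega(r(n)),\dots,\omega(r(n+i)-1)$ lies in exactly one of them, and this determines the first $i$ moves of the test. The choices for different $i$ are consistent. Thus $PM$ is total and $r$-bounded, and different tests in a play use disjoint sets of coins.

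Let $\mathcal C$ be the class of all total computable players with which $PM$ coordinates with probability one. Then (a) holds.

For (b) it suffices to treat one player. Indeed, given at most $2^j$ players, choose among them with $j$ additional coins, and treat the resulting player with $c+j$ and $\varepsilon2^{-j}$ in place of $c$ and $\varepsilon$. So let $M$ be $(s+c)$-bounded, and choose $N\ge\max(c,1)$ with $2^{1-N}<\varepsilon/2$.

*An examiner for $M$.* We define a total computable player $G$, whose own moves determine the quiet rounds and tests as above. It plays $1$ with two exceptions.

- It plays $0$ in round $N-1$.
- Suppose round $t\ge N$ is quiet, and the latest test began in round $n$. Let $h\rho$ be the moves of its opponent up to the end of that test, where $|h|=n$ and $|\rho|=L_n$. Since $G$ plays $1$ during tests, its own moves up to the end of that test depend only on $h$; call them $\sigma_h$. Then $G$ plays $0$ if the $t$-th approximation to $P_M(\sigma_h,h\rho)$ exceeds $\mu_n(\rho)$.

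Say that the opponent *passes* this test if $P_M(\sigma_h,h\rho)\le\mu_n(\rho)$. After a passed test $G$ plays $1$ forever. After a failed test it eventually starts another.

Fix a history $h$ after which a test begins, so that $n=|h|\ge N$. Let $\nu$ be the distribution of the sequence whose $i$-th bit is $M^\omega((\sigma_h1^\infty)\upharpoonright(n+i))$, with undefined values replaced by $0$. Its first $i$ bits depend on at most $s(n+i)+c\le s_n(i)$ coins, so $\nu$ is $s_n$-granular. Also $P_M(\sigma_h,h\rho)\le\nu(\rho)$. By (9),

$$\sum_{\rho\text{ fails}}\mu_n(\rho)+\sum_{\rho\text{ passes}}P_M(\sigma_h,h\rho)=\sum_{|\rho|=L_n}\min\big(\mu_n(\rho),P_M(\sigma_h,h\rho)\big)\le4^{-n}.$$

This has two consequences. First, given the past, $PM$ fails each test with probability at most $1/4$. So it almost surely passes some test and coordinates with $G$. Second, summing over $h$, the probability that $M$ ever passes a test against $G$ is at most $\sum_{n\ge N}2^n4^{-n}<\varepsilon/2$.

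*The partner $F$.* It remains possible that $M$ fails every test but predicts the zeros of $G$. Call it a *foul* if the opponent plays $0$ in a quiet round. For a computable sequence $z$, let $F_z$ follow $G$ up to and including the round of the first foul, and then play $z(0),z(1),\dots$. This player is total and computable. Since $PM$ never fouls, $F_z\in\mathcal C$.

Define a probabilistic player $Q$ as follows. On input $\xi$, the machine $Q^\omega$ simulates $M^\omega$ against $G$ until the first foul. If $\sigma$ is the string of moves of $G$ up to and including that round, it outputs $M^\omega(\sigma\xi)$. If no foul occurs, it diverges. By Lemma 3, choose a computable $z$ with which $Q$ coordinates with probability less than $\varepsilon/2$, and let $F=F_z$.

Suppose $M^\omega$ coordinates with $F$. If it fouls, then $Q^\omega$ coordinates with $z$. If it never fouls, then $F$ behaves as $G$, and every $0$ played by $G$ is a disagreement. So there are only finitely many tests, and the last is passed. Each of these two cases has probability less than $\varepsilon/2$. ∎

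We can now state the main result.

**Theorem 8** *For every budget $s$, the following are equivalent:*

*(a) $\sum_n4^{n-s(n)}<\infty$;*

*(b) $\mathbf{Prob}_1[s]=\mathbf{Prob}_1\mathbf{Coord}$;*

*(c) whenever $0<q<p\le1$, there is a $c$ with $\mathbf{Prob}_p\mathbf{Coord}\subseteq\mathbf{Prob}_q[s+c]$;*

*(d) each class of total computable players in $\mathbf{Prob}_1\mathbf{Coord}$ belongs to $\mathbf{Prob}_q[s+c]$ for some $q>0$ and some $c$.*

**Proof.** By Theorem 5 and Fact 2, (a) implies both (b) and (c). Each of these implies (d). If (a) fails, apply Theorem 7(i) with $r(n)=s(n)+n$. The resulting class lies in $\mathbf{Prob}_1\mathbf{Coord}$ by Fact 2, and it refutes (d). ∎

At the bottom of the hierarchy we obtain the following comparison with teams.

**Corollary 9** *A budget $r$ is unbounded if and only if some class of total computable players lies in $\mathbf{Prob}_1[r]$ but in no $\mathbf{Team}^1_m\mathbf{Coord}$. In that case the coordinator can be taken total and forgetful.*

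**Proof.** If $r\le k$, then the $2^k$ ways of fixing the coins turn an $r$-bounded coordinator into a successful team. If $r$ is unbounded, then $r'(0)=0$ and $r'(n+1)=\min(r(n+1),r'(n)+1)$ define a slow unbounded budget $r'\le r$. Apply Theorem 7(ii) to $r'$ and $s=0$, with $\varepsilon=1$. With the measures used in case (ii), $PM$ plays each coin in the round in which it is tossed and never consults it again. ∎

The next theorem treats all probabilities, and also finite differences between budgets.

**Theorem 10** *Let $r$ be a slow budget, let $s$ be any budget, and let $0<p,q\le1$. Put $d=\sup_n(r(n)-s(n))\ge0$, and*

$$\delta=\begin{cases}1-p,&\text{if }r\text{ is unbounded};\\ 2^{-k}\lfloor2^k(1-p)\rfloor,&\text{if }r\text{ has maximum }k.\end{cases}$$

*Then $\mathbf{Prob}_p[r]\subseteq\mathbf{Prob}_q[s]$ if and only if $d<\infty$ and $2^d\delta\le1-q$. Every failure of inclusion is witnessed by a class of total computable players.*

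**Interpretation.** No general method of saving $d$ bits is better than setting them to zero, even if the shortage lasts for just one round. In particular, for slow $r$, we have $\mathbf{Prob}_1[r]\subseteq\mathbf{Prob}_1[s]$ if and only if $r\le s+O(1)$.

**Proof.** Suppose an $r$-bounded player fails against some partner with probability at most $1-p$. If $r$ has maximum $k$, this probability is a multiple of $2^{-k}$. So in all cases it is at most $\delta$. If $d<\infty$, running the player with oracle $0^d\omega$ gives an $s$-bounded player which fails with probability at most $2^d\delta$. This proves sufficiency.

If $d=\infty$, the inclusion fails by Theorem 7(ii). So suppose that $d=r(n_0)-s(n_0)$ is finite and $2^d\delta>1-q$. Choose $n_1\ge n_0$ so large that $k=r(n_1)$ and $e=\lfloor2^k(1-p)\rfloor$ satisfy $e\,2^{d-k}>1-q$.

Let $X$ be the set of the $2^k$ strings of length $n_1$ which have a $1$ at each place $i$ with $r(i+1)=r(i)$. Let $PM$ play a uniformly random member of $X$, followed by ones. It is $r$-bounded. Let $\mathcal C$ be the class of total computable players with which $PM$ coordinates with probability at least $p$.

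Let $M$ be $s$-bounded, and consider its first $n_1$ moves against $1^\infty$. The first $n_0$ of them form one of at most $2^{s(n_0)}$ strings, each having at most $2^{k-r(n_0)}$ extensions in $X$. Hence some $Y\subseteq X$ of size $2^{k-d}$ contains all members of $X$ which $M$ plays with positive probability. Let $Z$ consist of the $\min(e,|Y|)$ most probable members of $Y$. Then $M$ plays a member of $X\setminus Z$ with probability at most

$$q'=\max(0,\,1-e\,2^{d-k})<q.$$

By Lemma 3, there is a computable $z$ with which the player $\xi\mapsto M^\omega(1^{n_1}\xi)$ coordinates with probability less than $q-q'$. Let $F$ play $1$ in the first $n_1$ rounds. It then continues with ones if its opponent has played a member of $X\setminus Z$, and with $z$ otherwise. This $F$ is total and computable. The player $PM$ coordinates with it with probability at least $1-e2^{-k}\ge p$, so $F\in\mathcal C$. But $M$ coordinates with it with probability less than $q$. ∎

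The proof of sufficiency does not use that $r$ is slow, and for necessity a budget of $k$ bits in all may be replaced by $\min(n,k)$. Hence $j$ bits with probability $q$ can always replace $k$ bits with probability $p$ exactly when $\lfloor2^k(1-p)\rfloor\le2^{\min(j,k)}(1-q)$.

We leave open the exact comparison of two budgets below the threshold when $r$ is not slow and $r-s$ is unbounded above without tending to infinity.

## 5 Blind vs. unrestricted coordinators

Let $PM_k$ play $k$ fair bits and then ones forever. This is the coordinator used in [6, Theorems 3 and 6], for classes which depend on $k$. As observed there, it is blind and *$k$-memory limited*, meaning that it needs at most the last $k$ bits of its input. We show that one class serves for all $k$.

**Theorem 11** *For each $m\ge1$ there is a class $\mathcal C_m$ of total computable players such that:*

*(a) $\mathcal C_m\notin\mathbf{Team}^1_m\mathbf{Coord}$;*

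*(b) any $m+1$ distinct blind players which eventually play only ones witness $\mathcal C_m\in\mathbf{Team}^1_{m+1}\mathbf{Coord}$;*

*(c) for every $k$, the player $PM_k$ coordinates with each member of $\mathcal C_m$ with probability at least $1-m2^{-k}$; and*

*(d) if $2^k\ge m$, no player using $k$ random bits guarantees a larger probability on $\mathcal C_m$.*

**Interpretation.** The stronger quantifier order of [6, Theorems 4 and 7] costs neither blindness nor memory. On $\mathcal C_m$, the blind player $PM_k$ is in fact optimal among all players with $k$ random bits.

**Proof.** Let $\mathcal C_m$ consist of the total computable $F$ such that $A_F$ contains all but at most $m$ of the sequences ending in $1^\infty$. Parts (b) and (c) are immediate.

(a) Let $M^1,\dots,M^m$ be computable deterministic players. Choose a string $\sigma$ which maximizes the number of $i$ for which $M^i$ is undefined on some prefix of $\sigma$. Call the remaining players *live*. By maximality, a live player is defined on every prefix and every extension of $\sigma$.

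We define $F(\tau)$ by recursion on $n=|\tau|$. If $n<|\sigma|$, let $F(\tau)=\sigma(n)$. Otherwise let $\xi=F(\tau\upharpoonright0)\cdots F(\tau\upharpoonright(n-1))$, which extends $\sigma$, and let $i\in\{1,\dots,m\}$ be congruent to $n$ modulo $m$. Put

$$F(\tau)=\begin{cases}1-M^i(\xi),&\text{if }M^i\text{ is live and }\tau(j)=M^i(\xi\upharpoonright j)\text{ for all }j<n;\\ 1,&\text{otherwise.}\end{cases}$$

The string $\sigma$ and the set of live players are finite data, so $F$ is total and computable. A player which is not live diverges against $F$. A live $M^i$ disagrees with $F$ in all large rounds congruent to $i$ modulo $m$. So no $M^i$ coordinates with $F$.

For live $M^i$, let $x_i$ be its sequence of moves against $F$. The first clause above applies only if $\tau=x_i\upharpoonright n$. Hence, if $x$ differs from each of the at most $m$ sequences $x_i$, then $F(x\upharpoonright n)=1$ for all large $n$. Thus $F\in\mathcal C_m$.

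(d) Fix the $k$ bits in $m$ different ways. By (a), some member of $\mathcal C_m$ defeats all $m$ resulting deterministic players. ∎

At probability one, on the other hand, a blind player gains nothing from its coins.

**Theorem 12** *Suppose a blind probabilistic player coordinates with each member of a class $\mathcal C$ with probability at least $p>0$. Then there are finitely many blind total computable deterministic players such that each member of $\mathcal C$ coordinates with one of them. If $p=1$, one such player suffices.*

**Proof.** We may assume that $\mathcal C$ is nonempty. Let $F\in\mathcal C$. Each $x\in A_F$ satisfies $x(n)=F(x\upharpoonright n)$ beyond some finite prefix. Hence $x$ is computable, and $A_F$ is countable.

Let $w(x)$ be the probability that the blind player produces the infinite sequence $x$. This does not depend on the partner, and $\sum_xw(x)\le1$. By countability, the probability of coordination with $F$ is $\sum_{x\in A_F}w(x)$.

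Choose a finite set $S$ with $\sum_{x\notin S}w(x)<p$. Then $A_F$ meets $S$ for each $F\in\mathcal C$, so the computable members of $S$ form the required team. If $p=1$, choose any $x$ with $w(x)>0$. It belongs to $A_F$ for every $F\in\mathcal C$, and in particular it is computable. ∎

Thus the coordinator in [6, Fact 5] cannot be blind, whichever class is used. For the class of Corollary 9 the gap is as large as possible: a player which watches its partner succeeds with probability one, while no blind player guarantees any positive probability, however many coins it tosses.

## References

[1] M. L. Balinski and H. P. Young. The quota method of apportionment. *American Mathematical Monthly*, 82:701–730, 1975.

[2] G. Barmpalias and A. Lewis-Pye. Optimal redundancy in computations from random oracles. arXiv:1606.07910, 2016.

[3] G. Barmpalias, A. Lewis-Pye, and J. Teutsch. Lower bounds on the redundancy in computations from random oracles via betting strategies with restricted wagers. arXiv:1602.07113, 2016.

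[4] G. Barmpalias and A. Shen. Gács–Kučera's theorem revisited by Levin. arXiv:2111.00516, 2021.

[5] M. Budinich and L. Fortnow. Repeated matching pennies with limited randomness. arXiv:1102.1096, 2011.

[6] J. Case, S. Jain, F. Montagna, G. Simi, and A. Sorbi. On learning to coordinate: Random bits help, insightful normal forms, and competency isomorphisms. *Journal of Computer and System Sciences*, 71(3):308–332, 2005. Result numbers refer to the preprint dated 11 March 2007.

[7] T. L. Draper and F. A. Saad. Efficient online random sampling via randomness recycling. arXiv:2505.18879, 2025.

[8] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[9] T. S. Han and M. Hoshi. Interval algorithm for random number generation. *IEEE Transactions on Information Theory*, 43:599–611, 1997.

[10] P. Hubáček, M. Naor, and J. Ullman. When can limited randomness be used in repeated games? arXiv:1507.01191, 2015.

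[11] Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, 33:203–221, 1977.

[12] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224, 1948.

[13] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In J. F. Traub, editor, *Algorithms and Complexity: New Directions and Recent Results*, pages 357–428. Academic Press, 1976.

[14] J. D. Leshno and M. Sudan. Universal communication via robust coordination. Manuscript, 2013.

[15] F. Montagna and D. Osherson. Learning to coordinate: A recursion theoretic perspective. *Synthese*, 118:363–382, 1999.

[16] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.
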